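# A Sharp Fourth-Power Law for the Thickness of Low-Contrast Mirrors with Prescribed Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained approximation in $H^\infty$ bounds how well a dielectric mirror can match a desired reflection coefficient, but it takes no account of the materials. We determine the true optimum as the index contrast $\epsilon$ tends to zero, for lossless two-material stacks with any number of layers, at normal incidence in an index-matched medium. Let $\phi$ be continuous and unimodular on a band $[\omega_1,\omega_2]$ with $\omega_2<3\omega_1$, and let $0<\delta<1/2$. The least round-trip thickness needed to reproduce $\phi$, up to a delay, with uniform error $\delta$ is asymptotic to $\Lambda^{-1}\epsilon^{-4}\log\frac1{\delta(2-\delta)}$, where $\Lambda$ depends only on the band. The known sum rule gives only the order $\epsilon^{-2}$. For the same bands we find the exact amount of group delay dispersion at which the order drops from $\epsilon^{-4}$ to $\epsilon^{-2}$. For wider bands the thickness law holds up to a factor $16/\pi^2$.

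## 1 Introduction and Motivation

By a *mirror* we mean a finite stack of lossless, non-dispersive layers with refractive indices $n_L<n_H$, embedded in a medium of index $n_0=\sqrt{n_Ln_H}$ and used at normal incidence. The speed of light is $1$. We call

$$\epsilon=\frac{n_H-n_L}{n_H+n_L},\qquad T=\frac{2}{\sqrt{1-\epsilon^2}}\int_{\text{stack}} n(z)\,dz$$

the *contrast* and the *thickness*. Up to a factor $1+O(\epsilon^2)$, $T$ is the round-trip time through the stack. The reflection coefficient $R$ lies in the unit ball of $H^\infty(\mathbb C^+)$.

Let $K=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$, and let $\phi\in C(K)$ with $|\phi|=1$. Our subject is the problem

$$\begin{array}{ll}\text{minimize}& T\\ \text{subject to}& |R(\omega)-e^{iD\omega}\phi(\omega)|\le\delta\quad\text{on }K,\end{array}\tag{T-OPT}$$

over all mirrors of contrast $\epsilon$ and all delays $D\in\mathbb R$. Its infimum is denoted by $T_\epsilon(\phi,\delta)$. The infimum of $D$ over the same feasible set is $D_\epsilon(\phi,\delta)$.

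### 1.1 Motivation

A dispersion compensating mirror must reflect almost totally on a band and impose a given phase there [14]. A delay does not alter the shape of a pulse, so $D$ is at the designer's disposal.

Schneck [10, Section 7.2] points out that no useful description of the realizable reflection coefficients is known. He therefore replaces them by all real symmetric functions in $H^\infty(\mathbb C^+)$ that obey a bound on the modulus, and computes the resulting lower bound for the design error. He observes that this bound can be lowered by changing the delay.

This leaves open what two given materials can achieve, and how much delay and thickness they need. The relaxation cannot answer this, because it does not contain $\epsilon$. For $\phi\equiv1$ and $D\ge0$ it permits the error zero.

### 1.2 Related problems

Extremal problems in Hardy spaces with a constraint outside the band are studied in [1, 10]. For the synthesis theory of coatings, including the role of two-material designs, see [15]. Miller [7] bounds the delay-bandwidth product of a structure by its thickness and contrast.

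The closest result we know is due to Kats [5]. From a sum rule of Norris [8] he derives a thickness bound of order $\epsilon^{-2}\log(1/\delta)$ for mirrors with $|R|\ge1-\delta$ on a band. It holds at every contrast but ignores the phase. Such sum rules are trace formulas of Szegő type, compare [3, 13]. Our lower bound rests on a version that is local in both frequency and depth.

Our construction combines two known devices: the chirped grating [2, 9], and the grating used in transmission as a dispersive element [6]. The idea of stretching a pulse and recompressing it in order to respect an amplitude limit comes from chirped pulse amplification [12].

### 1.3 New results

For a finite even measure $\sigma\geq 0$ on $\mathbb R$ put

$$\kappa_\sigma(\zeta)=\frac{\zeta^2}{2}\int\frac{d\sigma(\nu)}{\nu-\zeta},\qquad\text{so that}\qquad \kappa_\sigma''(\zeta)=\int\frac{\nu^2\,d\sigma(\nu)}{(\nu-\zeta)^3}.$$

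For a periodic function or trigonometric polynomial $P=\sum c_\nu e^{i\nu t}$, let $\sigma_P=\sum|c_\nu|^2\delta_\nu$ and $\kappa_P=\kappa_{\sigma_P}$. Let $\mathcal P(K)$ be the set of real trigonometric polynomials with $|P|\le1$ and no frequency in $K$. Define

$$\Lambda=\Lambda(K)=\sup_{P\in\mathcal P(K)}\ \min_{\omega\in K}\ \frac2\pi\,\omega^2|\kappa_P''(\omega)|,\qquad \lambda_\delta=\log\frac1{\delta(2-\delta)}.$$

**Theorem 1.** *Let $\phi\in C(K)$, $|\phi|=1$, and $0<\delta<1/2$. If $\omega_2<3\omega_1$, then*

$$\lim_{\epsilon\to0}\epsilon^4T_\epsilon(\phi,\delta)=\lim_{\epsilon\to0}\epsilon^4D_\epsilon(\phi,\delta)=\frac{\lambda_\delta}{\Lambda}.$$

*For arbitrary $K$, all limit points of both quantities lie between $\lambda_\delta/\Lambda$ and $(16/\pi^2)\lambda_\delta/\Lambda$. Moreover,*

$$\Lambda=\frac{8\,\omega_1^2\omega_2^2}{\pi^3(\omega_2-\omega_1)^3}\,(1+\vartheta),\qquad|\vartheta|\le\Big(1-\frac{\omega_1}{\omega_2}\Big)^3.\tag{1}$$

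Equivalently, if $\omega_2<3\omega_1$ and $\Lambda\tau>\log\frac43$, the least error attainable with thickness at most $\tau\epsilon^{-4}$ tends to $1-\sqrt{1-e^{-\Lambda\tau}}$.

The next theorem shows that the fourth power is caused by too *little* dispersion in the target.

**Theorem 2.** *Let $\phi,\delta$ be as in Theorem 1, let $g$ be a real polynomial, and put $\phi_\epsilon=\phi\, e^{ig/\epsilon^2}$. As $\epsilon\to0$ the following holds.*

1. *If $\min_K\frac2\pi\omega^2|g''|<\lambda_\delta$, then $T_\epsilon(\phi_\epsilon,\delta)$ has exact order $\epsilon^{-4}$.*
2. *If $\min_K\frac2\pi\omega^2|g''|>\lambda_\delta$ and $\omega_2<3\omega_1$, then it has exact order $\epsilon^{-2}$.*

For polynomial phases, which are the targets used in [10], there is also a lower bound at fixed small contrast.

**Theorem 3.** *Let $\varphi$ be a real polynomial. There are $\epsilon_0,c,C>0$, depending only on $K$ and $\varphi$, such that for every mirror with $\epsilon\le\epsilon_0$ and every $D\ge0$*

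$$\max_K\big|R-e^{i(\varphi+D\omega)}\big|\ \ge\ c\,\exp\big(-C\epsilon^4\min\{D,T\}\big).$$

We do not prove a matching upper bound for fixed $\epsilon$ and $\delta\to0$.

Section 2 collects the scattering identities we need. Section 3 contains the lower bounds and Section 4 the construction. In Section 5 we show that the two meet, and Section 6 evaluates the result on the band of [10].

## 2 Assumptions and notation

We assume $\epsilon\le1/2$ and write $\zeta=\omega+i\eta$ with $\eta\ge0$. We put $\lambda(x)=-\log(1-x^2)$, so that $\lambda_\delta=\lambda(1-\delta)$. Vague convergence of measures means convergence against continuous functions of compact support.

For a solution of $E''+\zeta^2n^2E=0$, set

$$\xi_\pm=\frac12\Big(E\pm\frac{E'}{i\zeta n_0}\Big),\qquad dt=\frac{n^2+n_0^2}{n_0}\,dz,\qquad p=\frac{n^2-n_0^2}{n^2+n_0^2}.$$

Then

$$\frac{d\xi}{dt}=\frac{i\zeta}2\begin{pmatrix}1&p\\-p&-1\end{pmatrix}\xi.\tag{2}$$

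Mirrors correspond to step functions $p:(0,T)\to\{\pm\epsilon\}$. A *profile* is any real measurable $p$ on a bounded interval with $|p|\le\epsilon$, extended by zero. Our lower bounds hold for all profiles.

For a profile on $(0,t)$, let $M$ be the propagator of (2) from $0$ to $t$, and put

$$r=-\frac{M_{21}}{M_{22}},\qquad\rho=\frac{M_{12}}{M_{22}},\qquad a=e^{i\zeta t/2}M_{22},\qquad v=\log|a|^2.$$

Here $r$ and $\rho$ are the reflection coefficients from the front and from the back. We have $\det M=1$. On $\mathbb R$ also $M_{11}=\overline{M_{22}}$ and $M_{12}=\overline{M_{21}}$, so that $v=\lambda(|r|)\ge0$ there.

For real frequencies $M$ thus acts as an automorphism of the unit disk. Consequently, replacing $n_0$ on either side of a mirror by any index in $[n_L,n_H]$ changes $R$ by $O(\epsilon)$, uniformly in the mirror. Theorems 1 and 2 therefore hold for such surroundings too.

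Finally, $d\mu_p=\frac1{2\pi}|\widehat p(\nu)|^2d\nu$ is the power spectrum of $p$, and $\Pi$ denotes the Poisson integral on $\mathbb C^+$.

**Lemma 4.** *For every profile the following holds.*

1. *For $\eta\ge0$ we have $a\ne0$ and $|r|,|\rho|<1$. For $\eta>0$ also $|r|,|\rho|\le\epsilon|\zeta|/\eta$.*
2. *$v=\Pi[v]+c\eta$ with $|c|\le\|p\|_2^2$, and $\int v(\nu)(1+\nu^2)^{-1}d\nu\le2\pi\|p\|_2^2$.*
3. *$v=\operatorname{Im}\kappa_{\mu_p}+O(\epsilon^2\|p\|_2^2)$, locally uniformly in $\mathbb C^+$.*

*Proof.* The quantity $Y=|\xi_-|^2-|\xi_+|^2$ satisfies

$$Y'=\eta\big(|\xi_+|^2+|\xi_-|^2+2p\operatorname{Re}\xi_+\overline{\xi_-}\big)\ge\max\{0,\ \eta(1-p^2)Y\}.$$

Apply this to the solutions with $\xi(0)=(0,1)$ and with $\xi(t)=(1,0)$. We obtain $a\ne0$, $|\rho|<1$, $|r|<1$ and $v+\eta\|p\|_2^2\ge0$.

As functions of the right endpoint, $\rho$ and $a$ obey

$$\rho'=i\zeta\Big(\rho+\frac p2(1+\rho^2)\Big),\qquad(\log a^2)'=-i\zeta p\rho.\tag{3}$$

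Hence $\rho(t)=\frac{i\zeta}2\int_0^te^{i\zeta(t-s)}p(1+\rho^2)\,ds$. This gives $\|\rho\|_\infty\le\epsilon|\zeta|/\eta$ and $\|\rho\|_2\le\|p\|_2|\zeta|/\eta$. The bound for $r$ follows in the same way from the equation for $\xi_-/\xi_+$.

By (3), $|v(i)|\le\|p\|_2^2$. Part 2 is therefore the Herglotz representation of the nonnegative harmonic function $v+\eta\|p\|_2^2$.

Dropping $\rho^2$ from the integral changes $\rho$ by $O(\epsilon^2\|p\|_2)$ in $L^2$. Up to the error stated in part 3, we thus have

$$\log a^2=\frac{\zeta^2}2\iint_{s'<s}p(s)p(s')e^{i\zeta(s-s')}\,ds'\,ds=-i\kappa_{\mu_p}(\zeta).\qquad\square$$

We will use a standard fact about the Herglotz representation [4, Chapter I].

**(V)** *If nonnegative harmonic functions on $\mathbb C^+$ converge locally uniformly, then their boundary measures converge vaguely on $\mathbb R$.*

By Lemma 4, this applies to $v$ after adding a multiple of $\eta$. The boundary measure of $\operatorname{Im}\kappa_\sigma$ is $\frac\pi2\nu^2d\sigma$.

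Now cut a profile with reflection coefficient $R$ at depth $t$. Let $M,r,\rho,a,v$ refer to the front part, with an index $t$ where necessary. The rear part has reflection coefficient $f=(M_{21}+M_{22}R)/(M_{11}+M_{12}R)$. From $\det M=1$ we get $(1-\rho f)^{-1}=M_{22}(M_{11}+M_{12}R)$, and therefore

$$R-r=\frac{e^{i\zeta t}}{a^2}\,\frac{f}{1-\rho f}.\tag{4}$$

For an entire function $S$ define

$$H=\frac1{1-\rho f}-\rho\,a^2e^{-i\zeta t}S=M_{22}\big(M_{11}+M_{12}(R-S)\big).\tag{5}$$

This function is holomorphic near the closed upper half-plane, and

$$H=e^{v}\big(1-\bar r\,(R-S)\big)\quad\text{on }\mathbb R.\tag{6}$$

If $\tilde r,\tilde v$ belong to the section between two cuts $t<t'$, then multiplying the propagators gives

$$v_{t'}=v_t+\tilde v+2\log|1-\rho_t\tilde r|.\tag{7}$$

The last tool limits the power that a bounded function can have near one frequency. Let $W(x)=\big(\sin y/y\big)^2$, where $y=\frac\pi2(x-1)$.

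**Lemma 5.** *Let $\omega_0>0$. If $q$ is real, $|q|\le1$, and $q$ is supported in an interval of length $\ell$, then*

$$\int W(\nu/\omega_0)\,d\mu_q\le\frac4{\pi^2}\Big(\ell+\frac\pi{\omega_0}\Big).$$

*For $P\in\mathcal P(K)$ we have $\int W(\nu/\omega_0)\,d\sigma_P\le4/\pi^2$.*

*Proof.* For each $t$,

$$\Big|\int_0^{\pi/\omega_0}q(t+s)e^{-i\omega_0s}ds\Big|\le\max_\alpha\int_0^{\pi/\omega_0}|\cos(\omega_0s+\alpha)|\,ds=\frac2{\omega_0}.$$

Square this, integrate or average over $t$, and use Plancherel's or Parseval's identity. $\square$

## 3 Lower bounds

We call $\sigma$ *admissible* if $\sigma((\omega_1,\omega_2))=0$ and $\sigma$ is the vague limit of measures $\mu_{q_k}/\ell_k$. Here $q_k$ is real, $|q_k|\le1$, and $q_k$ is supported in an interval of length $\ell_k\to\infty$. An admissible measure is even and has mass at most $1$.

**Theorem 6.** *Let $\varphi,g$ be real polynomials, $0<\delta\le1/2$ and $\tau>0$. Suppose that along a sequence $\epsilon\to0$ there are profiles and delays with $\min\{D,T\}\le\tau\epsilon^{-4}$ and*

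$$|R-U|\le\delta\ \text{ on }K,\qquad U(\zeta)=\exp i\big(\varphi(\zeta)+\epsilon^{-2}g(\zeta)+D\zeta\big).$$

*Then there is an admissible $\sigma$ such that*

$$\lambda_\delta\le\frac2\pi\,\omega^2\,|g''(\omega)-\tau\kappa_\sigma''(\omega)|,\qquad\omega_1<\omega<\omega_2.$$

The main difficulty is to exclude strong multiple scattering inside the band in front of the depth $D$. This takes two lemmas. The first is a variant of Selberg's form of Littlewood's lemma [11]. For $J=[\omega_0-h,\omega_0+h]$, let $\psi_J=\cos^2\frac{\pi(\omega-\omega_0)}{2h}$ on $J$ and $\psi_J=0$ elsewhere.

**Lemma 7.** *Let $0<y\le h$. If $H$ is holomorphic near $J\times[0,y]$ and $\operatorname{Re}H>0$ on $J$, then, with an absolute constant $C$,*

$$\int\psi_J\log|H|\,d\omega\le\int_J\log^+|H(\omega+iy)|\,d\omega+\frac{Cy}{h^2}\int_0^y\!\!\int_J\log^+|H|\,d\omega\,d\eta+Cy.$$

*Proof.* Let $k=\pi/h$ and $\Psi=\psi_J(\omega)\,k^{-1}\sinh k(y-\eta)\ge0$. In the rectangle, $\nabla^2\Psi=\frac k2\sinh k(y-\eta)$, which lies between $0$ and $Cy/h^2$. The function $\Psi$ vanishes on the top side, and it vanishes together with its gradient on the vertical sides.

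The function $\log|H|$ is subharmonic, and $\partial_\eta\log|H|=-\partial_\omega\arg H$ on $J$. Green's formula therefore yields

$$\cosh(ky)\int\psi_J\log|H|\le\int\psi_J\log|H(\cdot+iy)|+\iint\log|H|\,\nabla^2\Psi-\frac{\sinh ky}{k}\int\psi_J'\arg H.$$

The claim follows from $|\arg H|<\pi/2$ and $\int|\psi_J'|=2$. $\square$

**Lemma 8.** *Let $K'\subset(\omega_1,\omega_2)$ be a compact interval and $C_0\ge1$. There is $C_1=C_1(K,K',C_0)$ with the following property. Let $S$ be entire with $|R-S|\le1/2$ on $K$, and suppose that*

$$|e^{-i\zeta t}S(\zeta)|\le C_0e^{-\Delta\eta}\ \text{ on }K\times[0,1],\qquad\Delta\ge C_1\Big(1+\int_0^tp^2\Big).$$

*Then $\int_{K'}v_t\,d\omega\le C_1$.*

*Proof.* We use an iteration of De Giorgi type. Choose $d\le1$ such that the $d$-neighborhood of $K'$ lies in $K$. Let $K_j$ be the $4^{-j}d$-neighborhood of $K'$, and let $A_j=\int_{K_j}v$. We first choose $\gamma>0$ small and then $C_1$ large. By Lemma 4 we may assume $A_0\le\gamma\Delta$.

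Suppose that

$$A_l\le\gamma\,32^{-l}\Delta,\qquad l=0,\dots,j.\tag{8}$$

Put $h=4^{-j-1}d$ and $V=\Pi[v1_{K_j}]$. Let $\operatorname{dist}(\omega,K')\le2h$ and $0<\eta\le1$. For $1\le l\le j$, the set $K_{l-1}\setminus K_l$ has distance at least $4^{-l}d/2$ from $\omega$. It contributes at most $C\gamma2^{-l}\Delta\eta$ to $\Pi[v](\zeta)$. By Lemma 4, the complement of $K_0$ and the linear term contribute at most $C\eta\int_0^tp^2$ to $v(\zeta)$. Hence $v\le V+\Delta\eta/2$, and (5) gives

$$\log^+|H|\le C+u+(V-\Delta\eta/2)_+,\qquad u=\log\frac2{|1-\rho f|}.$$

The function $u$ is positive and harmonic, with $u(i)\le\log\frac83$. Thus

$$\int_Ku(\omega+i\eta)\,d\omega\le C,\qquad0<\eta\le1.\tag{9}$$

Also $\int_{\mathbb R}V(\omega+i\eta)\,d\omega=A_j$.

Take $y=(\gamma\,32^{-j})^{1/2}$. Then $y^2/h^2\le16\gamma/d^2\le1$, and on the line $\eta=y$ we have $V\le A_j/(\pi y)\le\Delta y/2$. On $K$, (6) shows that $\operatorname{Re}H>0$ and $\log|H|\ge v-\log2$.

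Apply Lemma 7 with center $\omega_0\in K_{j+1}$, integrate over $\omega_0$, and divide by $h$. The resulting weight on the left lies in $[0,1]$ and is at least $1/2$ on $K_{j+1}$. For small $\gamma$ we obtain

$$A_{j+1}\le C_2+C\gamma A_j\le C_2+A_j/64,$$

with $C_2$ independent of $j$. So (8) extends to $j+1$ as long as $\gamma32^{-j}\Delta\ge64C_2$. At the first $j$ for which this fails, $\int_{K'}v\le A_j<64C_2$. $\square$

Inserting an interval of length $s$ with $p=0$ in front of a profile multiplies $R$ by $e^{is\zeta}$. In the next two proofs we may therefore take $D$ as large as we wish. The restriction of $p$ to $(0,D)$ remains supported in an interval whose length is the original value of $\max\{0,\min\{D,T\}\}$.

*Proof of Theorem 6.* We pass to subsequences without comment. For fixed $s\in\mathbb R$ let $t(s)=D+s\epsilon^{-2}$.

*Step 1: the measure $\sigma$.* On $K\times[0,1]$ we have $|e^{-i\zeta t(s)}U|\le C_0e^{(s+C)\eta/\epsilon^2}$. Also $\int_0^Dp^2\le\tau\epsilon^{-2}$. Given a compact interval $K'\subset(\omega_1,\omega_2)$, Lemma 8 therefore applies with $S=U$ for all sufficiently negative $s$. A section of length $O(\epsilon^{-2})$ has $\int p^2=O(1)$. So (7) and Lemma 4 give

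$$\int_{K'}v_{t(s)}\,d\omega=O(1)\qquad\text{for every fixed }s.\tag{10}$$

Let $\tau\sigma$ be the vague limit of $\epsilon^2\mu_{p1_{(0,D)}}$. Replacing $D$ by $t(s)$ changes $\epsilon p1_{(0,D)}$ by $O(\epsilon)$ in $L^2$, so it does not change this limit. By Lemma 4,

$$\epsilon^2v_{t(s)}\to\tau\operatorname{Im}\kappa_\sigma\quad\text{locally uniformly in }\mathbb C^+.$$

Now (V) and (10) show that $\sigma((\omega_1,\omega_2))=0$. Thus $\sigma$ is admissible, with $q=p1_{(0,D)}/\epsilon$ and $\ell=\tau\epsilon^{-4}$. Put $G=g-\tau\kappa_\sigma$.

*Step 2: two cuts.* Fix $\omega_0\in(\omega_1,\omega_2)$. Choose $K'$ and a short compact interval $J\ni\omega_0$ in the interior of $K'$. For $t=t(s)$ let $V=\Pi[v1_{K'}]$. By Lemma 4, the functions

$$\epsilon^2\,\frac{v-V}{\eta}=\epsilon^2c+\frac1\pi\int_{\mathbb R\setminus K'}\frac{\epsilon^2v(\nu)}{|\nu-\zeta|^2}\,d\nu$$

are uniformly Lipschitz on $J\times[0,1]$. By Step 1 they converge to $\tau\operatorname{Im}\kappa_\sigma/\eta$ for $\eta>0$, so the convergence is uniform. Hence, uniformly on $J\times(0,1]$,

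$$\log|a^2e^{-i\zeta t}U|=V+\frac\eta{\epsilon^2}\Big(s-\frac{\operatorname{Im}G(\zeta)}\eta+o(1)\Big).$$

Choose $s_-<\min_JG'$ and $s_+>\max_JG'$, and put $t_\pm=t(s_\pm)$. There are $y_0,\gamma>0$ such that on $J\times[0,y_0]$, for small $\epsilon$,

$$|a^2e^{-i\zeta t}U|\le e^{V-\gamma\eta/\epsilon^2}\ \text{ if }t=t_-,\qquad|a^2e^{-i\zeta t}U|\ge1\ \text{ if }t=t_+.\tag{11}$$

Divide $J$ into $N+1$ equal pieces. Let $\psi$ be the sum of the $N$ functions $\psi_{J'}$, where $J'$ runs through the unions of two adjacent pieces. Then $0\le\psi\le1$ and $\int\psi=\frac N{N+1}|J|$. We write $\langle\cdot\rangle$ for the average with weight $\psi$.

*Step 3: the front cut.* Put $c_0=1-\delta$ and $w=R/U$. We claim that

$$\lambda(|w-c_0|)\le\lambda'(c_0)\operatorname{Re}(w-c_0)\quad\text{on }K.\tag{12}$$

Let $z=w-c_0$. From $|w-1|\le\delta$ and $|w|\le1$ we get

$$|z|^2\le2\delta\operatorname{Re}z,\qquad|z|^2+2c_0\operatorname{Re}z\le1-c_0^2.$$

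Hence $|z|^2\le\delta(1-c_0^2)\le3/8$. Convexity of $-\log(1-x)$ gives

$$\lambda(|z|)\le\frac{|z|^2}{\delta(1-c_0^2)}\log\frac85\le\frac{2\operatorname{Re}z}{1-c_0^2}\log\frac85.$$

Since $\log\frac85<\frac12\le c_0$, this proves (12).

Form $H$ with $t=t_-$ and $S=c_0U$. By (6), $\operatorname{Re}H>0$ on $J$. By (5) and (11), $\log^+|H|\le\log2+u+V$. By (9) and (10), the right side has bounded integrals over the horizontal segments of $J\times(0,y_0]$. Furthermore, $H\to1$ uniformly on $J+iy$ for each fixed $y\in(0,y_0]$.

Apply Lemma 7 to each $J'$, let $\epsilon\to0$, and then let $y\to0$. This gives $\langle\log|H|\rangle\le o(1)$. On the other hand, (6) and the inequality $|1-\bar rz|^2\ge(1-|r|^2)(1-|z|^2)$ show that $2\log|H|\ge v-\lambda(|w-c_0|)$. With (12) we conclude that

$$\langle v_{t_-}\rangle\le\lambda'(c_0)\langle\operatorname{Re}w-c_0\rangle+o(1).\tag{13}$$

*Step 4: the rear cut.* Let $t=t_+$ and $X=(R-r)/U$. By (4) and (11), $|X|\le|f|/|1-\rho f|$ on $J\times[0,y_0]$. So $X\to0$ pointwise for $\eta>0$. Also $|X|\le C/\eta$, because $(1-\rho f)^{-1}$ has positive real part and is bounded at $i$.

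Let $\chi$ be smooth, equal to $1$ near $0$ and equal to $0$ near $y_0$. The Lipschitz function $\Psi=(\psi+i\eta\psi')\chi(\eta)$ satisfies $\bar\partial\Psi=O(\eta)$. By Stokes' theorem and dominated convergence,

$$\int\psi X\,d\omega=2i\iint X\,\bar\partial\Psi\,d\omega\,d\eta\to0.$$

Therefore $\langle|r|\rangle\ge\langle\operatorname{Re}w\rangle-o(1)$. Convexity of $\lambda$ now gives

$$\langle v_{t_+}\rangle\ge\lambda_\delta+\lambda'(c_0)\langle\operatorname{Re}w-c_0\rangle-o(1).\tag{14}$$

*Step 5: between the cuts.* Let $\tilde r,\tilde v$ belong to the section $(t_-,t_+)$. Applying (V) to $\log(2/|1-\rho_{t_-}\tilde r|)$ shows that the last term of (7) has average $o(1)$. Subtracting (13) from (14) thus gives

$$\lambda_\delta\le\langle\tilde v\rangle+o(1).$$

The power spectra of these sections have mass at most $s_+-s_-$. Let $\mu$ be their vague limit. By Lemma 4 and (V), $\tilde v\,d\omega\to\frac\pi2\omega^2d\mu$. By Lemma 5, $\int W(\nu/\omega_0)\,d\mu\le\frac4{\pi^2}(s_+-s_-)$. Consequently

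$$\lambda_\delta\le\frac{N+1}N\cdot\frac2\pi\cdot\frac{\max_J\omega^2}{\min_JW(\omega/\omega_0)}\cdot\frac{s_+-s_-}{|J|}.$$

Let $N\to\infty$, let $s_\pm$ tend to the extreme values of $G'$ on $J$, and shrink $J$ to $\omega_0$. The right side tends to $\frac2\pi\omega_0^2|G''(\omega_0)|$. $\square$

*Proof of Theorem 3.* Let $\delta$ be the error. We may assume $\delta\le1/2$. Put $U=e^{i(\varphi+D\zeta)}$, and let $L=\min\{D,T\}$ before any enlargement of $D$. Let $K'$ be the middle third of $K$, and set

$$\Delta=(C_1+4)(1+\epsilon^2L)+\epsilon^{-2}.$$

Lemma 8 applies at depth $D-\Delta$. At depth $t=D+\Delta$, (7) and Lemma 4 then give $\int_{K'}v\le C\epsilon^2\Delta$.

We have $\int_0^tp^2\le\Delta/2$. By (4) and Lemma 4, $|R-r|\le e^{-\eta(D+\Delta/2)}$ on the imaginary axis. Since $|R-r|\le2$ everywhere, the Phragmén–Lindelöf principle in the two quadrants gives $|R-r|\le2e^{-\eta(D+\Delta/2)}$ on $\mathbb C^+$. Hence $X=(R-r)/U$ satisfies $|X|\le Ce^{-\Delta\eta/2}$ on $K\times[0,1]$.

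Let

$$\psi(\zeta)=\sqrt{\frac\Delta{4\pi}}\int_{K'}e^{-\Delta(\zeta-\nu)^2/4}\,d\nu.$$

Then $|\psi(\zeta)|\le e^{\Delta\eta^2/4}\psi(\omega)$. Moreover $\psi\le Ce^{-c\Delta}$ at the endpoints of $K$, and $\psi\ge1/4$ on $K'$ for small $\epsilon$. Moving the path of integration to the other three sides of the rectangle gives $|\int_K\psi X|\le Ce^{-c\Delta}$.

On $K$ we have $\operatorname{Re}X\ge1-\delta-|r|\ge\frac12e^{-v}-\delta$. By Jensen's inequality,

$$c\,e^{-C\epsilon^2\Delta}\le C\delta+Ce^{-c\Delta}.$$

Because $\Delta\ge\epsilon^{-2}$, the last term can be absorbed for small $\epsilon$. Finally, $\epsilon^2\Delta\le C(1+\epsilon^4L)$. $\square$

## 4 Construction of mirrors

**Theorem 9.** *Let $\omega_2<3\omega_1$, let $\phi\in C(K)$ be unimodular, and let $0<\delta<1$. Suppose that a real polynomial $g$, a number $\tau\ge0$ and $P\in\mathcal P(K)$ satisfy*

$$\lambda_\delta<\frac2\pi\,\omega^2|g''-\tau\kappa_P''|\quad\text{on }K.$$

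*Then for small $\epsilon$, (T-OPT) with target $\phi e^{ig/\epsilon^2}$ has a feasible point for which both $T$ and $D$ equal $\tau\epsilon^{-4}+O(\epsilon^{-2})$. For arbitrary $K$ the same holds with $\pi/8$ in place of $2/\pi$.*

The mirror has two sections. The front section is transparent on $K$ and stretches the pulse. The rear section is a chirped reflector, whose chirp is compensated by the double passage through the front section.

**Lemma 10.** *Let $P\in\mathcal P(K)$ with $\|P\|_\infty<1$, and let $\tau>0$. There are a real function $k\in C(K)$ and, for small $\epsilon$, profiles on $(0,\tau\epsilon^{-4})$ such that, uniformly on $K$,*

$$M=\operatorname{diag}(e^{i\Phi/2},e^{-i\Phi/2})+O(\epsilon),\qquad\Phi=\tau\big(\epsilon^{-4}\omega+\epsilon^{-2}\kappa_P+k\big).$$

*Proof.* Put $\rho_1=\frac\omega2\sum c_\nu(\nu-\omega)^{-1}e^{i\nu t}$, so that $\rho_1'-i\omega\rho_1=\frac{i\omega}2P$. Write $P\rho_1^2=\sum d_\nu(\omega)e^{i\nu t}$. The $d_\nu$ are analytic near $K$. Set

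$$P_3=-2\operatorname{Re}\sum_{\nu\in K}d_\nu(\nu)e^{i\nu t}.$$

For $\nu\in K$, the coefficient of $e^{i\nu t}$ in $P_3+P\rho_1^2$ vanishes at $\omega=\nu$. Hence the equation $\rho_3'-i\omega\rho_3=\frac{i\omega}2(P_3+P\rho_1^2)$ is solved by a trigonometric polynomial whose coefficients are analytic near $K$.

For small $\epsilon$, $p=\epsilon P+\epsilon^3P_3$ is a profile. The function $\rho_*=\epsilon\rho_1+\epsilon^3\rho_3$ satisfies the Riccati equation in (3) up to $O(\epsilon^5)$. Let

$$\Theta(t)=\omega\int_0^t(1+p\rho_*),\qquad N(t)=\begin{pmatrix}1&\rho_*\\ \overline{\rho_*}&1\end{pmatrix}\operatorname{diag}\big(e^{i\overline\Theta/2},e^{-i\Theta/2}\big).$$

The mean of $\omega P\rho_1$ is $\kappa_P(\omega)$, which is real. Let $k(\omega)$ be the mean of $\omega(P\rho_3+P_3\rho_1)$. For $t\le\tau\epsilon^{-4}$,

$$\Theta(t)=t(\omega+\epsilon^2\kappa_P+\epsilon^4k)+O(\epsilon^2).$$

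So $N$ and $N^{-1}$ are bounded, and $N$ satisfies (2) up to $O(\epsilon^5)$. Gronwall's inequality for $N^{-1}M$ gives $M=N+O(\epsilon)$. Since $\det M=1$, the function $k$ is real. $\square$

The next lemma uses matching at a stationary point, as in Zakharov and Manakov [16]. Write $E(\alpha)=\operatorname{diag}(e^{-i\alpha},e^{i\alpha})$ and $\mathcal A(b)=\begin{pmatrix}0&\bar b\\b&0\end{pmatrix}$. We quote the classical solution of the linearly chirped grating [2, eqs. (6) and (20)].

**(LZ)** *For $m\neq 0$, let $Y^N$ be the propagator of $y'=\mathcal A(|m|^{1/2}e^{\mp ix^2/2})y$ from $-N$ to $N$. Then $|Y^N_{21}/Y^N_{22}|^2\to1-e^{-2\pi|m|}$ as $N\to\infty$.*

**Lemma 11.** *Let $\omega_2<3\omega_1$, and let $G$ be real and smooth near $K$ with $G'>0$. Let $F\in C(K)$ have constant modulus $c\in(0,1)$, where $\lambda(c)<\frac2\pi\omega^2|G''|$ on $K$. For every $\gamma>0$ and small $\epsilon$ there are profiles of length $O(\epsilon^{-2})$ with $|r-Fe^{iG/\epsilon^2}|\le\gamma$ on $K$. For arbitrary $K$ this holds with $\pi/8$ in place of $2/\pi$.*

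*Proof.* Enlarge $K$ slightly at both ends to an interval $K^+$ on which $G'>0$ and $G''\ne0$, keeping the ratio of the endpoints below $3$. Let $I=G'(K^+)$, let $\Omega:I\to K^+$ be the inverse of $G'$, and put $\theta(s)=s\Omega(s)-G(\Omega(s))$. Then $\theta'=\Omega$.

Let $Q(x)=\sum_{j\text{ odd}}q_je^{ijx}$ be a Fejér mean of $\operatorname{sgn}\cos x$. Then $|Q|\le1$, and $q_1=q_{-1}$ is as close to $2/\pi$ as we wish. For arbitrary $K$, take $Q=\cos x$ instead, so that $q_1=1/2$. In either case the hypothesis provides a smooth function $A$ with $0\le A\le1$, supported in the interior of $I$, such that

$$\frac\pi2\,q_1^2\,\omega^2\,|G''(\omega)|\,A(G'(\omega))^2=\lambda(c)\quad\text{on }K.$$

Let $\pm$ be the sign of $G''$, and put $m=\pm\lambda(c)/2\pi$. With $s=\epsilon^2t$ and a smooth real function $\beta$ to be chosen, set

$$p(t)=\epsilon A(s)\,Q(\Gamma(s)),\qquad\Gamma=\epsilon^{-2}\theta+\beta+2m\log\epsilon.$$

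The substitution $\xi_\pm=e^{\pm i\omega t/2}y_\pm$ turns (2) into $dy/ds=\mathcal A(b)y$, where

$$b=\frac1\epsilon\sum_jb_je^{i\Phi_j},\qquad b_j=-\frac{i\omega}2q_jA,\qquad\Phi_j=\epsilon^{-2}\omega s+j\Gamma.$$

If $Y$ is the propagator across $I$, then $r=-Y_{21}/Y_{22}$.

For the indices $j\ne-1$ that occur, $\omega+j\Omega$ is bounded away from zero. For $j=-1$ it has a simple zero at $s_*=G'(\omega)$. Write $s=s_*+\epsilon|G''(\omega)|^{1/2}x$, and let $N=\epsilon^{-1/5}$. All estimates below are uniform in $\omega\in K$.

*The regions $|x|\ge N$.* Put

$$B=\epsilon\sum_j\frac{b_je^{i\Phi_j}}{i(\omega+j\Omega)}.$$

Then $B=O(\epsilon|s-s_*|^{-1})$ and $B'-b=O(\epsilon|s-s_*|^{-2})$. The substitution $y=(1+\mathcal A(B))z$ gives

$$z'=\Big(\operatorname{diag}(\bar bB,\,b\bar B)+O(\epsilon|s-s_*|^{-2})\Big)z,\qquad b\bar B=\sum_{j,l}\frac{i\,b_j\bar b_l}{\omega+l\Omega}\,e^{i(j-l)\Gamma}.$$

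The remainder has integral $O(1/N)$. By integration by parts, the terms with $j\ne l$ have primitives $O(\epsilon/N)$. The terms with $j=l$ are imaginary. So the propagator across either region is $E(\alpha)+o(1)$, where $\alpha$ is the integral of $\sum_j|b_j|^2/(\omega+j\Omega)$ over that region.

This integrand equals $m/(s_*-s)$ plus a continuous function of $(s,\omega)$. For the left region, therefore,

$$\alpha=-m\log(\epsilon N)+\alpha_0(\omega)+o(1),$$

where $\alpha_0$ is continuous and independent of $\epsilon$ and $\beta$.

The same substitution applies to the system in (LZ) for large $|x|$. It shows that all propagators of that system are uniformly bounded, and that

$$Y^N=E(-m\log N)\,\mathcal S\,E(m\log N)+o(1)$$

for a constant matrix $\mathcal S$. By (LZ), $|\mathcal S_{21}/\mathcal S_{22}|=c$.

*The region $|x|\le N$.* In the variable $x$, the term $j=-1$ of the coefficient is

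$$e^{i\alpha_1}|m|^{1/2}e^{\mp ix^2/2}+O(\epsilon N^3),\qquad\alpha_1=\epsilon^{-2}G(\omega)-\beta(s_*)-2m\log\epsilon-\frac\pi2.$$

The other terms are bounded and have primitives $O(\epsilon)$. A substitution of the form $1+O(\epsilon)$ removes them up to $O(\epsilon)$. Hence the propagator across this region is $E(\alpha_1/2)\,Y^N E(-\alpha_1/2)+O(\epsilon N^4)$.

When we multiply the three propagators and form $r$, the logarithms cancel:

$$r=-\frac{\mathcal S_{21}}{\mathcal S_{22}}\exp i\Big(\epsilon^{-2}G-\beta\circ G'-2\alpha_0-\frac\pi2\Big)+o(1).$$

It remains to choose $\beta$ as a smooth uniform approximation of the appropriate continuous function. $\square$

*Proof of Theorem 9.* We may assume $\|P\|_\infty<1$. Put $G=g-\tau\kappa_P+s_0\omega$, with $s_0$ so large that $G'>0$. Choose $c\in(1-\delta,1)$ such that the hypothesis still holds with $\lambda(c)$ in place of $\lambda_\delta$.

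Take the profile of Lemma 10, which is omitted if $\tau=0$. Behind it place the profile of Lemma 11 with $F=c\,\phi\,e^{-i\tau k}$, and call its reflection coefficient $f$. Then $R=e^{i\Phi}f+O(\epsilon)$. With $D=\tau\epsilon^{-4}+s_0\epsilon^{-2}$ we get

$$|R-e^{iD\omega}\phi\,e^{ig/\epsilon^2}|\le1-c+\gamma+O(\epsilon)<\delta$$

for small $\gamma$ and $\epsilon$.

For fixed $\epsilon$, this profile is the weak* limit of step functions on the same interval with values $\pm\epsilon$. By the Arzelà–Ascoli theorem and the integral form of (2), their propagators converge uniformly on $K$. So one of these mirrors is feasible. $\square$

## 5 The constant $\Lambda$

Theorem 6 involves admissible measures, while Theorem 9 needs trigonometric polynomials. We show that nothing is lost between the two classes.

**Lemma 12.** *If $\sigma$ is admissible, then $m:=\inf_{\omega_1<\omega<\omega_2}\frac2\pi\omega^2|\kappa_\sigma''(\omega)|\le\Lambda$.*

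*Proof.* We may assume $m>0$, so that $\kappa_\sigma''$ has constant sign. Suppose first that it is positive. Put $\Sigma(x)=\sigma([\omega_1-x,\omega_1])$. Letting $\omega\downarrow\omega_1$ and using monotone convergence, we find

$$\int_0^{\omega_1}x^{-4}\Sigma(x)\,dx<\infty,\qquad\text{and so}\qquad\Sigma(x)=o(x^3).\tag{15}$$

Let $q$ be the $\ell_k$-periodic extension of $q_k$. At a fixed point $s$, the Fourier transforms of $\sigma_q$ and $\mu_{q_k}/\ell_k$ differ by $O(|s|/\ell_k)$. Hence $\sigma_q\to\sigma$ vaguely. For small $h>0$ we can thus choose $k=k(h)\to\infty$ such that

$$\sigma_q([\omega_1-x,\omega_2-h])\le\Sigma(2x)+h^4,\qquad h\le x\le\omega_1.\tag{16}$$

We now remove the frequencies of $q$ in the band without losing the bound on $|q|$. By mollifying an indicator function on the scale $h$, choose a real even kernel $F$ with $0\le\widehat F\le1$ and the following properties:

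- $\widehat F=1$ on $[\omega_1-6h,\omega_2-2h]$;
- on the positive axis, $\widehat F$ is supported in $[\omega_1-7h,\omega_2-h]$;
- $\|F\|_1\le C\log(1/h)$ and $\|tF\|_1\le C/h$.

Let $u=F*q$. By (15) and (16), the mean of $u^2+u'^2$ is at most $Ch^3$. Let $Z=\{|u|>h^{1/4}\}$. On a unit interval centered at a point of $Z$, the integral of $u^2+u'^2$ is at least $ch^{1/2}$. So the $h^{-2}$-neighborhood $Z'$ of $Z$ has density at most $Ch^{1/2}$.

Fix a Schwartz function $F_1\ge0$ with integral $1$ and spectrum in $[-1,1]$, and put

$$\chi=(1-1_{Z'})*h^{3/2}F_1(h^{3/2}\,\cdot).$$

Then $0\le\chi\le1$ and $|\chi'|\le Ch^{3/2}$. Moreover $\chi\le Ch^{1/2}$ on $Z$, and $1-\chi$ has mean at most $Ch^{1/2}$. It follows that

$$|F*(\chi q)|\le|\chi u|+\|\chi'\|_\infty\|tF\|_1=o(1)\qquad\text{uniformly as }h\to0.$$

Let $\tilde q=\chi q-F*(\chi q)$ and $\tilde\sigma=\sigma_{\tilde q}$. Then $|\tilde q|\le1+o(1)$, and $\tilde q$ has no frequency in $[\omega_1-6h,\omega_2-2h]$. The mean square of $\tilde q-q$ tends to zero, so $\tilde\sigma\to\sigma$ vaguely. Since $0\le\chi\le1$ and $\chi$ has spectrum in $[-h,h]$, we have $\tilde\sigma(I)\le\sigma_q(I+[-h,h])$ for every interval $I$.

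Let $K_h=(1-3h/\omega_2)K\subset[\omega_1-3h,\omega_2-3h]$. We split the integral for $\kappa_{\tilde\sigma}''(\omega)$, $\omega\in K_h$, into three parts.

- By (16), the part over $[\omega_1-x_0,\omega_1]$ is at most $C\int_0^{8x_0}x^{-4}\Sigma(x)\,dx+Ch$ in modulus. By (15), this is small when $x_0$ and $h$ are small.
- Near $\omega_2$ the integrand is positive on the support of $\tilde\sigma$. Truncating it shows that this part is lower semicontinuous in the limit.
- The remaining part converges, since the integrand vanishes at infinity and the masses are bounded.

Therefore $\liminf_{h\to0}\min_{K_h}\frac2\pi\omega^2\kappa''_{\tilde\sigma}\ge m$.

The Fejér means of $\tilde q/\max\{1,\|\tilde q\|_\infty\}$ belong to $\mathcal P(K_h)$, so $\liminf\Lambda(K_h)\ge m$. Rescaling $t$ shows that $\Lambda(\theta K)=\theta\Lambda(K)$ for $\theta>0$. Hence $\Lambda\ge m$.

If $\kappa_\sigma''<0$, the two endpoints exchange their roles. Then (15) holds for $\sigma([\omega_2,\omega_2+x])$. The same argument applies with $K_h=(1+3h/\omega_1)K$ and $\widehat F=1$ on $[\omega_1+2h,\ \omega_2+6h\omega_2/\omega_1]$. $\square$

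**Lemma 13.** *The constant $\Lambda$ satisfies (1).*

*Proof.* By scaling we may take $\omega_2=1$. With $b=1-\omega_1$, the claim is

$$\frac8{\pi^3}\omega_1^2(b^{-3}-1)\le\Lambda\le\frac8{\pi^3}\omega_1^2(b^{-3}+1).$$

Unit masses at $\pm\nu$ with $\nu>\omega$ contribute to $\kappa''(\omega)$ the amount

$$w_\omega(\nu)=\frac{\nu^2}{(\nu-\omega)^3}-\frac{\nu^2}{(\nu+\omega)^3}=\sum_{j=1,3,5,\dots}(j+1)(j+2)\,\omega^j\nu^{-j-1}.$$

This is positive, increasing in $\omega$, and decreasing and convex in $\nu$. Write $w=w_{\omega_1}$. Then $b^{-3}-1\le w(1)\le b^{-3}$ and $w(2)\le4$.

The Fejér means of $\operatorname{sgn}\cos\nu t$ with $\nu\downarrow1$ give $\Lambda\ge\frac2\pi\omega_1^2\cdot\frac4{\pi^2}w(1)$. This proves the lower bound.

For the upper bound, note that $W(x)\ge1-\frac{\pi^2}{12}(x-1)^2\ge1-|x-1|$ on $[0,2]$. Let $P\in\mathcal P(K)$. We may assume that $\kappa_P''$ has no zero in $K$.

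If $\kappa_P''>0$, use the inequality $w\le w(2)+(w(1)-w(2))W$ on $[1,\infty)$. Lemma 5 and $\sigma_P((0,\infty))\le1/2$ give

$$\kappa_P''(\omega_1)\le\int_{\nu>1}w\,d\sigma_P\le\frac4{\pi^2}w(1)+\Big(\frac12-\frac4{\pi^2}\Big)w(2)\le\frac4{\pi^2}(b^{-3}+1).$$

If $\kappa_P''<0$, use $\nu^2\le\omega_1^2W(\nu/\omega_1)$ on $[0,\omega_1]$. Lemma 5 gives

$$-\kappa_P''(1)\le(b^{-3}+1)\int_{0<\nu<\omega_1}\nu^2\,d\sigma_P\le\frac4{\pi^2}\omega_1^2(b^{-3}+1).\qquad\square$$

*Proof of Theorem 1.* Let $\delta<\delta'\le1/2$, and choose a real polynomial $\varphi$ with $|\phi-e^{i\varphi}|\le\delta'-\delta$ on $K$. Suppose that $\tau>0$ exceeds $\liminf\epsilon^4T_\epsilon$ or $\liminf\epsilon^4D_\epsilon$. Theorem 6 with $g=0$ and Lemma 12 give $\lambda_{\delta'}\le\tau\Lambda$. Letting $\delta'\downarrow\delta$ proves the lower bounds.

Conversely, if $\tau\Lambda>\lambda_\delta$ and $\omega_2<3\omega_1$, then some $P\in\mathcal P(K)$ satisfies the hypothesis of Theorem 9 with $g=0$. For arbitrary $K$ this is so when $\tau\Lambda>(16/\pi^2)\lambda_\delta$. Formula (1) is Lemma 13. $\square$

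*Proof of Theorem 2.* In case 1, choose $\omega_0\in(\omega_1,\omega_2)$ and $\delta'\in(\delta,1/2]$ with $\frac2\pi\omega_0^2|g''(\omega_0)|<\lambda_{\delta'}$. Approximate $\phi$ as above. The numbers $|\kappa_\sigma''(\omega_0)|$ are bounded uniformly over admissible $\sigma$, so the conclusion of Theorem 6 fails for small $\tau$. Hence $\liminf\epsilon^4T_\epsilon>0$. Since $\Lambda>0$, Theorem 9 applies for large $\tau$ and gives $T_\epsilon=O(\epsilon^{-4})$.

In case 2, Theorem 9 with $\tau=0$ gives $T_\epsilon=O(\epsilon^{-2})$. Every feasible mirror has $v\ge\lambda_\delta$ on $K$, so Lemma 4 gives $\epsilon^2T\ge c$. $\square$

## 6 Example: Dispersion compensating mirror

The high-reflectivity band in [10, Section 7.2] is $K=[1.8931,\,2.5839]\ \mathrm{fs}^{-1}$. Formula (1) determines $\Lambda$ to within two percent:

$$18.3\ \mathrm{fs}^{-1}\le\Lambda\le19.1\ \mathrm{fs}^{-1}.$$

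The lower estimate comes from a square wave, that is, from a quarter-wave stack whose stop band lies just above $K$.

For $\delta=10^{-3}$ we have $\lambda_\delta\approx6.215$. For every fixed continuous phase, $\epsilon^4$ times the least thickness therefore tends to about $0.33\ \mathrm{fs}$, and the same holds for the least delay. An additional constraint such as a pump window can only increase these values.

Now let the target have a constant group delay dispersion $g''/\epsilon^2$. By Theorem 2, the thickness drops to order $\epsilon^{-2}$ when $|g''|$ exceeds

$$\frac{\pi\lambda_\delta}{2\omega_1^2}\approx2.72\ \mathrm{fs}^2,$$

and it remains of order $\epsilon^{-4}$ below this value.

These figures describe the limit $\epsilon\to0$ in an index-matched medium. They are not predictions for high-contrast coatings in air.

## References

[1] L. Baratchart and J. Leblond, *Hardy approximation to $L^p$ functions on subsets of the circle with $1\le p<\infty$*, Constr. Approx., 14 (1998), pp. 41–56.

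[2] O. V. Belai, E. V. Podivilov, and D. A. Shapiro, *Group delay in Bragg grating with linear chirp*, arXiv:physics/0604091, 2006.

[3] R. V. Bessonov and S. A. Denisov, *A spectral Szegő theorem on the real line*, arXiv:1711.05671, 2017.

[4] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[5] M. A. Kats, *Lower bound on the thickness of broadband dielectric mirrors*, arXiv:2608.26633, 2026.

[6] N. M. Litchinitser, B. J. Eggleton, and D. B. Patterson, *Fiber Bragg gratings for dispersion compensation in transmission: theoretical model and design criteria for nearly ideal pulse recompression*, J. Lightwave Technol., 15 (1997), pp. 1303–1313.

[7] D. A. B. Miller, *Fundamental limit to linear one-dimensional slow light structures*, Phys. Rev. Lett., 99 (2007), 203903.

[8] A. N. Norris, *Integral identities for reflection, transmission, and scattering coefficients*, J. Acoust. Soc. Am., 144 (2018), pp. 2109–2115.

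[9] F. Ouellette, *Dispersion cancellation using linearly chirped Bragg grating filters in optical waveguides*, Opt. Lett., 12 (1987), pp. 847–849.

[10] A. Schneck, *Constrained Hardy space approximation II: Numerics*, IWRMM Preprint 09/04, Universität Karlsruhe, 2009.

[11] A. Selberg, *Contributions to the theory of the Riemann zeta-function*, Arch. Math. Naturvid., 48 (1946), pp. 89–155.

[12] D. Strickland and G. Mourou, *Compression of amplified chirped optical pulses*, Opt. Commun., 56 (1985), pp. 219–221.

[13] J. Sylvester, D. Winebrenner, and F. Gylys-Colwell, *Layer stripping for the Helmholtz equation*, SIAM J. Appl. Math., 56 (1996), pp. 736–754.

[14] R. Szipőcs, K. Ferencz, C. Spielmann, and F. Krausz, *Chirped multilayer coatings for broadband dispersion control in femtosecond lasers*, Opt. Lett., 19 (1994), pp. 201–203.

[15] A. V. Tikhonravov, *Some theoretical aspects of thin-film optics and their applications*, Appl. Opt., 32 (1993), pp. 5417–5426.

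[16] V. E. Zakharov and S. V. Manakov, *Asymptotic behavior of non-linear wave systems integrated by the inverse scattering method*, Sov. Phys. JETP, 44 (1976), pp. 106–112.
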